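\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Block at a Time: A Short Convergence Proof\\ for Online Alternating Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online alternating minimization updates blocks of variables in turn, each by a projected stochastic gradient step. The main theorem of Choromanska et al.\ (2019) gives an explicit $O(t^{-3/2}+t^{-1})$ bound on its mean squared error. Its proof passes through two contraction results, an implicit recursion for the total error, and an expansion of that recursion. We replace these by one expansion of a square and one induction, which shows that the error of each block stays below a fixed multiple of the step size. The theorem as printed is false for some values of its constants, because a contraction factor for squared distances is applied to distances. Our argument proves the corrected theorem with a better bound. It also proves the printed theorem, with its own step size and constants, on an explicit range of parameters, and we give a counterexample at every parameter value outside that range.
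\end{abstract}

\section{Introduction}

Alternating minimization (AM) splits an optimization problem into subproblems over blocks of variables. \citet{C19} used an online form of AM to train neural networks without backpropagation. Their main theoretical result, Theorem 3.2 of that paper, is a local bound on the mean squared distance to the optimum. We call it the \emph{published bound}.

Its proof, the only one we know, extends the analysis of stochastic gradient EM by \citet{BWY17}. It first establishes contraction of a population gradient operator and derives an inequality for each block. It then sums over blocks. Since a block sees both old and new values of the others, the new total error appears on both sides and must be solved for. Finally, the recursion is unrolled, and the resulting products and sums are estimated. The last stage can be shortened by the textbook induction for stochastic gradient descent (SGD). The summation stage remains, however, and it loses a factor $3/2$ in the coupling allowed between blocks.

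Other analyses of cyclic stochastic block methods obtain $O(1/t)$ rates under strong convexity \citep{XY15} or the Polyak--\L{}ojasiewicz condition \citep{TV26}. They control the movement within a sweep by Lipschitz continuity of the gradient in all variables. That hypothesis is not available here, and their results do not give the published bound.

In this paper we keep a separate bound for each block and add the bounds only at the end. The bounds decrease with time, so a block that has just been updated still satisfies its previous bound. Old and new values can therefore be treated alike.

The ingredients have clear precedents. Trapping iterates in shrinking boxes is the classical method for Gauss--Seidel and asynchronous iterations under diagonal dominance \citep{BT89}; a related dominance condition is used for asynchronous games by \citet{WYZJ25}. Proving a $1/t$ rate for SGD by induction is standard \citep{NJLS09}. Starting the induction by bounding the initial error with the second moment of the gradient is an idea we take from \citet[Lemma 2]{RSS12}. What we add is an explicit box for the mean squared block errors that gives the required constants. No result from these works is used without proof.

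Our contributions are the following:
\begin{itemize}
\item \emph{a short proof:} the whole convergence argument is in Sections \ref{pf:step} and \ref{pf:main}. It needs no smoothness constant, contraction lemma, implicit recursion, or estimate of a product or series;
\item \emph{a stronger bound:} the $t^{-3/2}$ term disappears, the order of updates is irrelevant, and the coupling may go up to its natural threshold;
\item \emph{the exact scope of the published bound:} it cannot be proved for all the printed parameters, since it fails for a noiseless quadratic. We prove it with the faulty constant corrected, and we prove it as printed for exactly those parameters for which it is true.
\end{itemize}

\section{Alternating Minimization: The Stochastic Block Scheme}

\noindent{\bf Optimization problem.} Let $\theta=(\theta_1,\dots,\theta_K)$ consist of $K\ge2$ Euclidean blocks. The objective $f$ is differentiable and has a global minimizer $\theta^*$, so $\nabla f(\theta^*)=0$. A random sample $z$ has loss $f^1(\theta;z)$, and $\E_z\nabla_d f^1(\theta;z)=\nabla_d f(\theta)$, where $\nabla_d$ is the gradient in block $d$. Let $B_d$ be the closed ball of radius $r_d>0$ about $\theta_d^*$, and let $B=B_1\times\dots\times B_K$.

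\medskip
\noindent{\bf Online updates.} The starting point satisfies $\|\theta_d^0-\theta_d^*\|\le r_d/2$ for each $d$. Let $\Pi_d$ be the projection onto the closed ball of radius $r_d/2$ about $\theta_d^0$. This ball contains $\theta_d^*$ and lies in $B_d$. Sweep $t=0,1,\dots$ performs, for $d=1,\dots,K$,
\begin{equation}\label{eq:update}
\theta_d^{t+1}=\Pi_d\Big(\theta_d^t-\eta_t\nabla_d f^1(\theta_1^{t+1},\dots,\theta_{d-1}^{t+1},\theta_d^t,\dots,\theta_K^t;\,z_d^t)\Big).
\end{equation}

\begin{remark}
Each $z_d^t$ is a fresh sample, so each stochastic gradient is unbiased given the past. The original proof relies on the same property when it applies the tower rule \citep[Section A.2]{C19}.
\end{remark}

\section{Theoretical analysis}

\noindent{\bf Setting.} Let $f_d^*(u)$ be the value of $f$ when block $d$ equals $u$ and every other block $i$ equals $\theta_i^*$. We use the assumptions of \citet{C19}, written for $f$ rather than $-f$. Each is imposed for $d=1,\dots,K$.

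\begin{assumption}[Strong convexity]\label{as:sc}
For some $\lambda_d>0$ and all $u,w\in B_d$,
\[f_d^*(u)-f_d^*(w)-\ip{\nabla f_d^*(w)}{u-w}\ge\tfrac{\lambda_d}{2}\|u-w\|^2.\]
\end{assumption}

\begin{assumption}[Smoothness]\label{as:sm}
For some $\mu_d\ge\lambda_d$, the same left-hand side is at most $\frac{\mu_d}{2}\|u-w\|^2$.
\end{assumption}

\begin{assumption}[Gradient stability]\label{as:gs}
For some $\gamma_d\ge0$ and all $\theta\in B$,
\[\|\nabla_d f(\theta)-\nabla f_d^*(\theta_d)\|\le\gamma_d\sum_{i\ne d}\|\theta_i-\theta_i^*\|.\]
\end{assumption}

Put
\[
\lambda=\min_d\lambda_d,\quad \gamma=\max_d\gamma_d,\quad c=(K-1)\gamma,\quad
\sigma_d^2=\sup_{\theta\in B}\E_z\|\nabla_d f^1(\theta;z)\|^2,\quad \sigma^2=\sum_d\sigma_d^2 .
\]
We take $\sigma<\infty$, since otherwise there is nothing to prove. The block errors and the total error are
\[x_d^t=\E\|\theta_d^t-\theta_d^*\|^2,\qquad e_t=\sum_d x_d^t.\]
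Adding Assumption \ref{as:sc} for the pairs $(u,\theta_d^*)$ and $(\theta_d^*,u)$ gives
\begin{equation}\label{eq:mono}
\ip{\nabla f_d^*(u)}{u-\theta_d^*}\ge\lambda\|u-\theta_d^*\|^2\qquad(u\in B_d).
\end{equation}
Of the three assumptions, our upper bounds use only \eqref{eq:mono} and Assumption \ref{as:gs}.

\medskip
\noindent{\bf The published bound.} Theorem 3.2 of \citet{C19} sets
\begin{equation}\label{eq:xi}
\xi=\min_d\frac{2\mu_d\lambda_d}{\mu_d+\lambda_d},
\end{equation}
which lies in $[\lambda,2\lambda)$. It assumes that $A:=2\xi-3c>0$, takes
\begin{equation}\label{eq:pubstep}
\eta_t=\frac{3/2}{A(t+2)+\frac32c},
\end{equation}
and asserts that for all $t\ge0$,
\begin{equation}\label{eq:pub}
e_{t+1}\le e_0\Big(\frac{2}{t+3}\Big)^{3/2}+\frac{9\sigma^2}{A^2(t+3)}.
\end{equation}
Its proof rests on Lemma A.1 of that paper, according to which, for small $\eta>0$,
\begin{equation}\label{eq:faulty}
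\|u-\eta\nabla f_d^*(u)-\theta_d^*\|\le(1-\eta\xi)\|u-\theta_d^*\|\qquad(u\in B_d).
\end{equation}
The result of \citet{N04} quoted for the lemma has this factor for \emph{squared} distances. For distances, the factor along a direction of curvature $\lambda$ is $1-\eta\lambda$. The natural correction is therefore to replace \eqref{eq:xi} by $\xi=\lambda$. We treat the corrected and the printed statements together.

\medskip
\noindent{\bf Convergence guarantees.} We begin with a single update. With $\xi$ in place of $\lambda$, the following inequality is an intermediate line of the original proof. We derive it directly from the assumptions.

\begin{theorem}\label{thm:step}
Under Assumptions \ref{as:sc} and \ref{as:gs}, the iterates \eqref{eq:update} with deterministic step sizes $\eta_t>0$ satisfy
\begin{equation}\label{eq:step}
x_d^{t+1}\le\big(1-(2\lambda-c)\eta_t\big)x_d^t+\gamma\eta_t\Big(\sum_{i<d}x_i^{t+1}+\sum_{i>d}x_i^t\Big)+\eta_t^2\sigma_d^2 .
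\end{equation}
\end{theorem}

An induction over the updates, given in the Supplementary Material, yields our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:sc} and \ref{as:gs} hold. Let $0<b\le a$ and $a+b\le2(\lambda-c)$. Then the iterates \eqref{eq:update} with $\eta_t=1/(a(t+2)+c)$ satisfy, for all $t\ge0$,
\[
e_t\le\frac{\sigma^2\eta_t}{b}\le\frac{\sigma^2}{ab\,(t+2)} .
\]
\end{theorem}

\begin{corollary}\label{cor:pub}
Under the same assumptions, let $\xi$ be any number with $A=2\xi-3c>0$, and use the step size \eqref{eq:pubstep}.
\begin{enumerate}
\item[(i)] \emph{Corrected theorem.} If $\xi\le\lambda$, then $e_{t+1}\le\dfrac{9\sigma^2}{2A^2(t+3)}$.
\item[(ii)] \emph{Printed theorem.} If $10\xi\le12\lambda+3c$, then $e_{t+1}\le\dfrac{9\sigma^2}{A^2(t+3)}$.
\end{enumerate}
In both cases \eqref{eq:pub} holds, even without its first term.
\end{corollary}

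For the value \eqref{eq:xi}, the condition in (ii) holds, for example, whenever $\mu_d\le\frac32\lambda_d$ for all $d$. The next theorem shows that no weaker condition on $K,\lambda,\xi,\gamma$ suffices. It plays no part in the convergence proof.

\begin{theorem}\label{thm:sharp}
Let $K\ge2$, $0<\lambda\le\mu$, $\gamma\ge0$ and $\xi=2\mu\lambda/(\mu+\lambda)$. Suppose that $A=2\xi-3c>0$ and $10\xi>12\lambda+3c$. Then some problem with smooth sample losses satisfies Assumptions \ref{as:sc}--\ref{as:gs} with $(\lambda_d,\mu_d,\gamma_d)=(\lambda,\mu,\gamma)$ for all $d$, while its iterates with step size \eqref{eq:pubstep} violate \eqref{eq:pub} for some $t$.
\end{theorem}

\begin{remark}
Our proof also covers every individual problem on which the original argument is valid. Suppose that \eqref{eq:faulty} happens to hold for each $d$ and some $\eta>0$. Take the inner product of the vector on its left with $u-\theta_d^*$ and apply Cauchy--Schwarz. This gives \eqref{eq:mono} with $\xi$ in place of $\lambda$, so Corollary \ref{cor:pub}(i) applies with the printed $\xi$.
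\end{remark}

\begin{remark}
The choice $a=b=\lambda-c$ gives $e_t\le\sigma^2/((\lambda-c)^2(t+2))$ whenever $c<\lambda$. The original argument, once corrected, needs $c<2\lambda/3$. Our proof is also unchanged if each sweep has its own deterministic order, or updates several blocks in parallel.
\end{remark}

\section{Examples}

Both examples are noiseless, with $f^1=f$, $\theta^*=0$ and $r_d=2$.

\medskip
\noindent{\bf A quadratic that violates the printed theorem.} Take two blocks in $\mathbb{R}^2$, and let
\[f(\theta)=\tfrac12\sum_{d=1}^2\big(\theta_{d,1}^2+7\theta_{d,2}^2\big),\qquad\theta_1^0=\theta_2^0=(1,0).\]
Then $\lambda_d=1$, $\mu_d=7$ and $\gamma=0$. Equations \eqref{eq:xi} and \eqref{eq:pubstep} give $\xi=7/4$ and $\eta_t=3/(7(t+2))$. Each block stays on the segment from $(1,0)$ to the origin, so the projection never acts. Hence
\[e_t=2\prod_{k=2}^{t+1}\Big(1-\frac{3}{7k}\Big)^2=\Theta(t^{-6/7}),\]
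whereas \eqref{eq:pub} asserts $e_t=O(1/t)$. This is the familiar slowdown of SGD when the strong convexity constant is overestimated \citep{NJLS09}.

\medskip
\noindent{\bf The coupling threshold.} Take scalar blocks and $f(\theta)=\frac\gamma2\sum_{i<j}(\theta_i-\theta_j)^2$ with $\gamma>0$. The assumptions hold with $\lambda_d=\mu_d=c$ and $\gamma_d=\gamma$. Iterates started at $(1,\dots,1)$ never move. Thus the condition $c<\lambda$ cannot be relaxed, whatever the step sizes.

\section{Conclusions}

The convergence theorem for online AM follows from one induction once each block has its own bound. This gives the corrected theorem with half the noise constant and no transient term, and it gives the printed theorem on its exact range of validity. Like the original, the result is local and concerns the projected scheme \eqref{eq:update}. We make no claim about the practical variants AM-Adam and AM-mem, or about whether a given network satisfies the assumptions.

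\begin{thebibliography}{9}

\bibitem[Balakrishnan et~al.(2017)]{BWY17}
S.~Balakrishnan, M.~J. Wainwright, and B.~Yu.
Statistical guarantees for the EM algorithm: From population to sample-based analysis.
\emph{Annals of Statistics}, 45(1):77--120, 2017.

\bibitem[Bertsekas and Tsitsiklis(1989)]{BT89}
D.~P. Bertsekas and J.~N. Tsitsiklis.
\emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem[Choromanska et~al.(2019)]{C19}
A.~Choromanska, B.~Cowen, S.~Kumaravel, R.~Luss, M.~Rigotti, I.~Rish, B.~Kingsbury, P.~DiAchille, V.~Gurev, R.~Tejwani, and D.~Bouneffouf.
Beyond backprop: Online alternating minimization with auxiliary variables.
In \emph{ICML}, 2019. arXiv:1806.09077.

\bibitem[Nemirovski et~al.(2009)]{NJLS09}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
\emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.

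\bibitem[Nesterov(2004)]{N04}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem[Rakhlin et~al.(2012)]{RSS12}
A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Making gradient descent optimal for strongly convex stochastic optimization.
In \emph{ICML}, 2012. arXiv:1109.5647.

\bibitem[Tran and Vicente(2026)]{TV26}
T.~H. Tran and L.~N. Vicente.
Stochastic block coordinate and function alternation for multi-objective optimization and learning.
arXiv:2605.12432, 2026.

\bibitem[Wang et~al.(2025)]{WYZJ25}
Z.~Wang, X.~Yi, M.~M. Zavlanos, and K.~H. Johansson.
First- and zeroth-order learning in asynchronous games.
arXiv:2508.09111, 2025.

\bibitem[Xu and Yin(2015)]{XY15}
Y.~Xu and W.~Yin.
Block stochastic gradient iteration for convex and nonconvex optimization.
\emph{SIAM Journal on Optimization}, 25(3):1686--1716, 2015.

\end{thebibliography}

\appendix
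\newpage
\centerline{\bf\Large Supplementary Material}

\section{Proofs}

Sections \ref{pf:step} and \ref{pf:main} contain the complete convergence proof. Section \ref{pf:sharp} is independent of them and constructs the counterexamples.

\subsection{Proof of Theorem \ref{thm:step}}\label{pf:step}

Let $\theta\in B$ be the point at which \eqref{eq:update} evaluates the gradient, and put $\Delta_i=\theta_i-\theta_i^*$. The projection $\Pi_d$ is nonexpansive and fixes $\theta_d^*$. Expanding the square and averaging over the fresh sample therefore gives
\[
\E\big[\|\theta_d^{t+1}-\theta_d^*\|^2\,\big|\,\text{past}\big]\le\|\Delta_d\|^2-2\eta_t\ip{\nabla_d f(\theta)}{\Delta_d}+\eta_t^2\sigma_d^2 .
\]
By \eqref{eq:mono}, Assumption \ref{as:gs} and the inequality $2pq\le p^2+q^2$,
\[
2\ip{\nabla_d f(\theta)}{\Delta_d}\ge2\lambda\|\Delta_d\|^2-2\gamma\sum_{i\ne d}\|\Delta_i\|\,\|\Delta_d\|
\ge(2\lambda-c)\|\Delta_d\|^2-\gamma\sum_{i\ne d}\|\Delta_i\|^2 .
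\]
Substitute this and take expectations. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:pub}}\label{pf:main}

Put $v_d=(\sigma_d^2+\gamma\sigma^2/b)/(b+K\gamma)$. Summing over $d$ gives $\sum_dv_d=\sigma^2/b$. Hence $(b+K\gamma)v_d=\sigma_d^2+\gamma\sum_iv_i$, that is,
\begin{equation}\label{eq:v}
\sigma_d^2+\gamma\sum_{i\ne d}v_i=(b+c)\,v_d .
\end{equation}
We prove that
\[x_d^t\le\eta_tv_d\]
by induction, in the order in which the iterates are computed. The theorem follows by summing over $d$.

\medskip
\noindent{\bf Start.} At a boundary point $u$ of $B_d$, \eqref{eq:mono} and Jensen's inequality give $\lambda r_d\le\|\nabla f_d^*(u)\|\le\sigma_d$. Using \eqref{eq:v} and $2\lambda\ge a+b+c$, we get
\[
x_d^0\le\frac{r_d^2}{4}\le\frac{\sigma_d^2}{(2\lambda)^2}\le\frac{(b+c)v_d}{(a+b+c)^2}\le\frac{v_d}{2a+b+c}\le\eta_0v_d .
\]

\noindent{\bf Step.} Consider the update of block $d$ in sweep $t$. Since $\eta_{t+1}\le\eta_t$, every block $i$ currently has error at most $\eta_tv_i$, whether or not it has been updated in this sweep. The first coefficient in \eqref{eq:step} is at most $1-(a+b+c)\eta_t$, which is nonnegative because $b\le a$. So \eqref{eq:step} and \eqref{eq:v} give
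\[
x_d^{t+1}\le\big(1-(a+b+c)\eta_t\big)\eta_tv_d+(b+c)\eta_t^2v_d
=(1-a\eta_t)\eta_tv_d\le\frac{\eta_tv_d}{1+a\eta_t}=\eta_{t+1}v_d .
\]
This proves Theorem \ref{thm:main}.

\medskip
\noindent{\bf The corollary.} The step size \eqref{eq:pubstep} is that of Theorem \ref{thm:main} with $a=2A/3$. For (i), take $b=A/3$. Then $a+b=2\xi-3c\le2(\lambda-c)$ and $ab=2A^2/9$. For (ii), take $b=A/6$. Then $a+b\le2(\lambda-c)$ is exactly $10\xi\le12\lambda+3c$, and $ab=A^2/9$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}

With $a=2A/3$, the hypothesis reads $2(\lambda-c)<5a/4$. Choose $g\in[0,\gamma]$ so that $m=\lambda-(K-1)g$ satisfies $0<2m<5a/4$. (Take $g=\gamma$ if $c<\lambda$, and otherwise take $(K-1)g$ just below $\lambda$.) Then $\kappa=\max\{2m/a-1,0\}$ is less than $1/4$. We can therefore fix $s>0$ so large that
\begin{equation}\label{eq:s}
\frac{s^2}{a^2}>\kappa M,\qquad\text{where } M=\frac{4(s^2+4\lambda^2)}{a^2}.
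\end{equation}

\noindent{\bf A family of problems.} For $n\ge1$, take blocks in $\mathbb{R}^n$, with $r_d=2$ and $\theta^0=0$. Let $h_n(\rho)=\sqrt{\rho^2+n^{-2}}-n^{-1}$, so that $0\le h_n(\rho)\le\rho$ and $0\le h_n'(\rho)\le1$ for $\rho\ge0$. Let $z$ be uniform on the $2n$ signed coordinate vectors, and define the smooth functions
\[
f(\theta)=\frac\lambda2\sum_d\|\theta_d\|^2-g\sum_{i<j}h_n(\|\theta_i\|)\,h_n(\|\theta_j\|),\qquad
f^1(\theta;z)=f(\theta)+s\sum_d\ip{z}{\theta_d}.
\]
Since $f(\theta)\ge\frac m2\sum_d\|\theta_d\|^2$ and $f(0)=0$, the unique minimizer is $\theta^*=0$. We have $f_d^*(u)=\frac\lambda2\|u\|^2$ and
\[
\nabla_d f(\theta)=\Big(\lambda\|\theta_d\|-g\,h_n'(\|\theta_d\|)\sum_{i\ne d}h_n(\|\theta_i\|)\Big)\frac{\theta_d}{\|\theta_d\|},
\]
with value $0$ at $\theta_d=0$. All three assumptions follow. On $B$, both terms in the parentheses lie in $[0,2\lambda]$, so $\sigma^2\le K(s^2+4\lambda^2)$.

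Suppose, for a contradiction, that \eqref{eq:pub} holds for every $n$ and $t$. Since $e_0=0$, this implies
\begin{equation}\label{eq:contra}
e_t\le KM/t\qquad(n,t\ge1).
\end{equation}

\noindent{\bf The limit of large dimension.} Fix $T$. With probability tending to $1$ as $n\to\infty$, the samples of the first $T$ sweeps lie on distinct coordinate axes. Each block lies in the span of the earlier samples, because $\nabla_d f$ is a multiple of $\theta_d$ and $\Pi_d$ is radial. On this event each new sample is therefore orthogonal to the block it updates. If $\rho_1,\dots,\rho_K$ are the current block norms, the new squared norm of block $d$ is
\[
\min\Big\{1,\ \Big((1-\lambda\eta_t)\rho_d+\eta_tg\,h_n'(\rho_d)\sum_{i\ne d}h_n(\rho_i)\Big)^2+\eta_t^2s^2\Big\}.
\]
Thus the norms are deterministic on this event. They all equal $\min\{1,\eta_0s\}$ after sweep $0$, and they are at least $\min\{1,\eta_ts\}>0$ after sweep $t$.

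As $n\to\infty$, we have $h_n(\rho)\to\rho$ and $h_n'(\rho)\to1$ uniformly on compact subsets of $(0,\infty)$. By induction over the updates, the norms converge to numbers $\rho_d^t\in(0,1]$, for $t\ge1$, which do not depend on $T$ and satisfy
\begin{equation}\label{eq:rho}
(\rho_d^{t+1})^2=\min\Big\{1,\ \Big((1-\lambda\eta_t)\rho_d^t+\eta_tg\sum_{i<d}\rho_i^{t+1}+\eta_tg\sum_{i>d}\rho_i^t\Big)^2+\eta_t^2s^2\Big\}.
\end{equation}
Put $y_t=\min_d(\rho_d^t)^2$. Restricting the expectation in \eqref{eq:contra} to the event above and letting $n\to\infty$ gives $ty_t\le M$ for every $t\ge1$.

\medskip
\noindent{\bf The contradiction.} Let $t$ be large enough that $\lambda\eta_t\le1$ and $y_{t+1}<1$. By \eqref{eq:rho}, $\rho_i^{t+1}\ge(1-\lambda\eta_t)\rho_i^t$. So every norm in the two sums of \eqref{eq:rho} is at least $(1-\lambda\eta_t)\sqrt{y_t}$. Applying \eqref{eq:rho} to a block that attains $y_{t+1}$, we obtain
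\[
y_{t+1}\ge(1-\lambda\eta_t)^2\big(1+(\lambda-m)\eta_t\big)^2y_t+\eta_t^2s^2
=\Big(1-\frac{2m}{at}\Big)y_t+\frac{s^2}{a^2t^2}+O(t^{-3}),
\]
where we used $\eta_t=1/(at)+O(t^{-2})$ and $y_t\le M/t$. Multiplying by $t+1$ and using $0\le ty_t\le M$ gives
\[
(t+1)y_{t+1}-ty_t\ge\frac1t\Big(\frac{s^2}{a^2}-\kappa M\Big)-O(t^{-2}).
\]
By \eqref{eq:s}, the right-hand sides sum to $+\infty$. This contradicts $ty_t\le M$, so \eqref{eq:pub} fails for some $n$ and $t$. \qed

\end{document}
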